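# The Log-Log Cost of Many Tasks in Online Coalitional Skill Formation with Minimum Requirements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *online coalitional skill formation* (**OCSF**), an organizer staffs $k$ tasks with agents who arrive one at a time, and wishes to screen as few agents as possible. We study how closely it can approach a *clairvoyant* organizer in expectation. Agents are drawn i.i.d. from a *known* distribution, each has one $m$-dimensional skill vector per task, and a task's goal is a *minimum* requirement on its coalition's total skill. For a *single binary* skill, we determine the optimal ratio up to an additive constant: some instances force $\ln\ln k-\ln 2-o(1)$, while a simple algorithm guarantees $\ln\ln k+1+o(1)$ for all budgets. For $m$ *binary* skills we obtain the ratio $O(\log m+\log\log k)$, which is tight whenever $m$ is at most polynomial in $k$. For *nonnegative real* skills we obtain $O(m\log\log k)$, which is tight for every fixed $m$. In contrast, first-fit greedy assignment can lose a factor of $\Omega(\log k/\log\log k)$, even when the tasks are ordered at random.

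## KEYWORDS

Coalition Formation; Task Allocation; Online Algorithms; Sample Complexity; Lower Bounds

## 1 INTRODUCTION

Crowdsourcing platforms and rescue coordinators often recruit for many tasks from one stream of volunteers. Recruitment ends only when the *last* task is staffed, so a versatile agent who was spent on an easy task may be badly missed later.

Cohen and Agmon [4] introduced OCSF to model such settings. They measure the organizer's effort by its *sample complexity*, the expected number of agents screened. Their bound [4, Lemma 4.2] adds up the times needed by the individual tasks, which can lose a factor of $k$. They also ask in which order a greedy organizer should consider the tasks, and leave infinite skill domains under stochastic arrivals largely open.

In this paper, we determine how far the dependence on $k$ can be reduced. We use the *multiple skill vectors* model of [4, Section 7], with i.i.d. arrivals from a known distribution. We depart from [4] by treating goals as minimum requirements, so that surplus skill is not penalized and coalition sizes are not capped. For a single binary skill this makes no difference, since every goal is then met exactly.

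Our benchmark is an organizer who sees all arrivals in advance. A stationary policy comes within a factor of $O(\log m+\log k)$ of it by standard randomized rounding. We show that the right dependence on the number of tasks is exponentially smaller, yet unbounded. With $H_k=\sum_{j\le k}1/j$, our bounds on the worst-case ratio are as follows.

| Skills | Lower bound | Upper bound |
|---|---|---|
| One, binary (Section 4) | $\ln H_k-\ln 2-o(1)$ | $\ln H_k+1$ |
| $m$, binary (Section 5) | $\Omega(\log\min\{m,k\}+\log\log k)$ | $O(\log m+\log\log k)$ |
| $m$, nonnegative real (Section 6) | as in the previous row | $O(m\log\log k)$ |

All the upper bounds rest on one principle: if a clairvoyant organizer can staff all tasks quickly, then an online organizer can staff a *sparse random subset* of them very reliably. Our bounds concern the number of agents screened, and we make no claims about running time.

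## 2 RELATED WORK

OCSF extends the single-committee model of Do et al. [5] to several tasks. For adversarial arrivals, Cohen and Agmon [4] state a competitive ratio of $\Theta(\log m+\log k)$, building on vector scheduling [7]. That ratio concerns the distance from the goals, whereas ours concerns the time needed to meet them.

With one binary skill and unit budgets, our inputs are those of online stochastic bipartite matching, where the usual objective is the expected size of the matching at a given horizon. Chierichetti et al. [3] show that no ratio above $1-e^{1-e}$ is possible for that objective. Our instance in Theorem 4.3 has the same limiting coverage profile as theirs, and its online analysis is the same calculation. We additionally need the clairvoyant organizer to staff *every* task, with a sharp bound on its expected time.

Dütting, Feldman and Molina [6] give an optimal algorithm for the matching-size objective. They use the coverage polymatroid, service rates, and Poisson identities for the online and offline values. Section 4 works with the same objects. Lemma 4.1 is an identity of this kind, and for unit budgets it is also a Poisson counterpart of Oh's theorem on cotransversal matroids [9]. The contribution of that section is thus the sharp ratio for the completion time, rather than the representation. With several skills or real values, feasibility is no longer described by Hall's condition, and we use different arguments.

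Our results also resemble those on balanced allocations, from which we borrow the idea of phases with doubly exponential decay [1]. Bansal et al. [2] obtain an $O(\log\log n)$ ratio for minimizing the maximum load when each i.i.d. arrival has *two* choices, and show that greedy is nearly logarithmically worse than optimal. Like them, we extract an expansion property from the offline optimum. In our setting, however, the objective is covering and an agent may have any number of choices.

## 3 OCSF WITH MINIMUM REQUIREMENTS

In this section, we describe the model and examine greedy assignment. There are $k$ tasks and $m$ skills, and we assume $k\ge16$ in asymptotic bounds. Task $q\in[k]$ has a *goal* $g^q\in\mathbb R_{\ge0}^m$. An agent's *type* is a tuple $(\mathbf s_1,\dots,\mathbf s_k)$, where $\mathbf s_q\in\mathbb R_{\ge0}^m$ is her skill vector if she joins task $q$. Skills are *binary* if all these vectors lie in $\{0,1\}^m$, in which case we take the goals to be integral.

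Types are drawn i.i.d. from a known distribution $\mathcal P$. Each agent is immediately and irrevocably assigned to at most one task. Task $q$ is *complete* once the vectors $\mathbf s_q$ of its members sum to at least $g^q$ in every coordinate, and is *open* until then. Tasks with a zero goal are ignored, so lower bounds extend to larger $k$ and $m$ by padding.

**The organizer's goal:** Minimizing $\mathbb E[\mathcal T]$, where $\mathcal T$ is the number of arrivals until all tasks are complete. Call a collection of agents *sufficient* if some assignment of them completes all tasks. Let $\mathrm{OPT}$ be the expected length of the shortest sufficient prefix of the arrivals, assumed finite and positive. The *ratio* of an algorithm is $\mathbb E[\mathcal T]/\mathrm{OPT}$.

We let agents arrive at the points of a unit-rate Poisson process, which the organizer can simulate. By Wald's identity, expected completion times equal expected numbers of arrivals. We write $X(t)$ for the agents who arrive by time $t$. If $X(t)$ is sufficient with probability at least $1/2$, then $\mathrm{OPT}\le2t$ by independent repetition.

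With a single binary skill, each agent is either *qualified* for task $q$ or not, and the goal is a budget of $B_q\ge1$ qualified agents.

**Remark 1.** *Unit-budget instances of this kind also belong to the finite model of [4, Section 3]. Take one skill whose levels are the types, and let each task's goal be uniform over its qualified types. For any tolerance below $1$, the upper quotas of [4, Algorithm 1] admit exactly the qualified agents. Hence Theorems 3.1 and 4.3 also hold in that model when both organizers must respect those quotas.*

### 3.1 Shuffling the Tasks Does Not Repair Greedy

Greedy [4] fixes an order of the tasks and gives each agent to the first open task for which she is qualified. With a uniformly random order, it is the Ranking algorithm [8].

**Theorem 3.1.** *For infinitely many $k$, there is an instance with one binary skill and unit budgets on which Greedy with a uniformly random order has ratio $\Omega(\log k/\log\log k)$.*

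*Proof.* Let $D$ be large, $b=D^6$ and $L=\ln b$. Form layers $Q_1,\dots,Q_D$ of $n_i=b^{D+1-i}$ tasks each, so that $D=\Theta(\log k/\log\log k)$. Each task $q\in Q_i$ has its own type, which is qualified for $q$ and for all of $Q_1,\dots,Q_{i-1}$. The types are equally likely, and we rescale time so that each arrives at rate $L$.

By time $3$, a given type is missing with probability $b^{-3}$. By the inequalities of Markov and Chebyshev, the following hold together with probability $1-O(D/b)$:

- No type of layer $D$ is missing.
- For each $i<D$, at most $n_{i+1}$ types of layer $i$ are missing, and at least $2n_{i+1}$ agents of layer $i+1$ have arrived.

Each task can then take an agent of its own type or a spare agent from the next layer. Hence $\mathrm{OPT}\le6$ in the rescaled time.

Generate Greedy's order by sorting independent uniform labels in $[0,1]$ increasingly. Let $R_i$ be the tasks of $Q_i$ with labels in $((i-1)/D,i/D]$. With probability $1-o(1)$, we have $|R_i|\ge n_i/(2D)$ for all $i$. Fix such labels.

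Suppose that all tasks of $R_i,\dots,R_D$ are open at time $(i-1)/2$, and consider the next half unit of time. Each type is absent from this interval independently with probability $b^{-1/2}$. So, with probability $1-O(D/\sqrt b)$, at least $n_i/(4D\sqrt b)$ tasks of $R_i$ see no agent of their own type. Only agents of higher layers can fill these tasks, and at most $Ln_i/b$ such agents arrive in expectation. Thus some task of $R_i$ stays open with probability $1-O(DL/\sqrt b)$.

This task precedes all of $R_{i+1},\dots,R_D$, and any agent qualified for one of them is also qualified for it. All of them therefore stay open too. By induction, Greedy is unfinished at time $D/2$ with probability $1-O(D^2L/\sqrt b)=1-o(1)$. □

## 4 THE TASKS REQUIRE A *SINGLE* BINARY SKILL

In this section, we first express $\mathrm{OPT}$ through independent variables attached to the tasks (Subsection 4.1). We then derive upper and lower bounds that differ by an additive constant (Subsection 4.2).

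For $A\subseteq[k]$, let $f(A)$ be the probability that an agent is qualified for some task in $A$. For a vector $z$, we write $z(A)=\sum_{q\in A}z_q$.

### 4.1 The Clairvoyant Completion Time

Let $\Gamma_1,\dots,\Gamma_k$ be independent, where $\Gamma_q$ is a sum of $B_q$ independent exponential variables of mean $1$. Define
$$Z=\max_{A\ne\emptyset}\frac{\Gamma(A)}{f(A)}.$$

**Lemma 4.1.** *For all $t\ge0$, $\Pr[X(t)\text{ is sufficient}]=\Pr[Z\le t]$. In particular, $\mathrm{OPT}=\mathbb E[Z]$.*

*Proof.* We first show that every submodular function $\psi$ with $\psi(\emptyset)=0$ satisfies
$$\mathbb 1\{\psi(A)\ge0\ \ \forall A\}=\sum_{\mathcal C}(-1)^{|\mathcal C|}\,\mathbb 1\{\psi(A)<0\ \ \forall A\in\mathcal C\},\tag{1}$$
where $\mathcal C$ ranges over all chains of nonempty subsets of $[k]$, including the empty chain. If $\psi\ge0$, only the empty chain contributes.

Otherwise, we use a standard cancellation for posets (cf. [11]). Let $A^\star$ minimize $\psi$. Submodularity gives $\psi(A\cup A^\star)\le\psi(A)$ for every $A$. Given a contributing chain, let $A$ be its largest member that does not contain $A^\star$, or $A=\emptyset$ if there is none. The set $A\cup A^\star$ has negative value and is comparable with every member of the chain. Adding it if absent, or deleting it if present, leaves $A$ unchanged. This is a sign-reversing involution, so the sum vanishes.

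Let $Y(A)$ count the agents of $X(t)$ who are qualified for some task in $A$. Both $Y(A)-B(A)$ and $tf(A)-\Gamma(A)$ are submodular in $A$. The first is everywhere nonnegative exactly when $X(t)$ is sufficient, by Hall's theorem. The second is everywhere nonnegative exactly when $Z\le t$. By (1), it suffices to show that every chain $A_1\subset\dots\subset A_r$ satisfies
$$\Pr[Y(A_i)<B(A_i)\ \forall i]=\Pr[\Gamma(A_i)>tf(A_i)\ \forall i].$$

Let $\Pi$ be a unit-rate Poisson process with points $T_1<T_2<\cdots$. Since the sets are nested, $(Y(A_i))_i$ has the law of $(\Pi(tf(A_i)))_i$, and $(\Gamma(A_i))_i$ has the law of $(T_{B(A_i)})_i$. The claim follows because $\Pi(x)<n$ if and only if $T_n>x$. □

### 4.2 Tight Bounds on the Ratio

For a nonempty set $U$ of tasks, let $\rho(U)=\max_{\emptyset\ne A\subseteq U}B(A)/f(A)$. By the max-flow min-cut theorem, some stationary policy $\pi_U$ sends qualified agents to each $q\in U$ at rate exactly $B_q/\rho(U)$. Algorithm 1 always uses these rates, which depend on the *original* budgets.

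> **Algorithm 1** Re-solve
>
> **while** the set $U$ of open tasks is nonempty **do**
> &emsp;Follow $\pi_U$ until some task in $U$ is complete.

**Theorem 4.2. (Upper Bound)** *For one binary skill and arbitrary budgets, Algorithm 1 has ratio at most $1+\ln H_k$.*

*Proof.* Use a clock $\sigma$ that advances at speed $1/\rho(U)$. On this clock, the tasks receive agents from independent Poisson processes of rates $B_q$ until they are complete. We may therefore take task $q$ to finish at $\sigma=\Gamma_q/B_q$. Put $M=\max_q\Gamma_q/B_q$ and $U_\sigma=\{q:\Gamma_q>\sigma B_q\}$. The real completion time is $\int_0^M\rho(U_\sigma)\,d\sigma$.

Every $A\subseteq U_\sigma$ satisfies $\sigma B(A)\le\Gamma(A)\le Zf(A)$. Hence $\rho(U_\sigma)\le\min\{\rho_0,Z/\sigma\}$, where $\rho_0=\rho([k])$. Also $Z\le\rho_0M$. Using $\ln u\le\ln H_k+u/H_k-1$, we get
$$\int_0^M\rho(U_\sigma)\,d\sigma\le Z+Z\ln\frac{\rho_0M}{Z}\le Z\ln H_k+\frac{\rho_0M}{H_k}.\tag{2}$$

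By Lemma 4.1 and Jensen's inequality, $\rho_0\le\mathbb E[Z]=\mathrm{OPT}$. If $\xi_q$ is the first summand of $\Gamma_q$, then $\Gamma_q/B_q=\mathbb E[\xi_q\mid\Gamma_1,\dots,\Gamma_k]$. Thus $\mathbb E[M]\le\mathbb E[\max_q\xi_q]=H_k$. Taking expectations in (2) completes the proof. □

**Theorem 4.3. (Lower Bound)** *For every $k$, there is an instance with one binary skill and unit budgets on which every online algorithm, possibly randomized, has ratio at least $\ln H_k-\ln2-o(1)$.*

*Proof.* There are $2k$ equally likely classes of agents. For each $q\in[k]$, one class is qualified for $q$ alone. For each $j\in[k]$, the agents of one class are qualified for each task independently with probability $1/j$. Then $f(A)=\varphi(|A|)/(2k)$, where
$$\varphi(u)=u+\sum_{j\le k}\bigl(1-(1-1/j)^u\bigr).$$

Let $F(u)=\sum_{j\le k}\min\{1,u/j\}=u(1+H_k-H_u)$. The $j$-th term of the sum in $\varphi$ is at most $\min\{1,u/j\}$. It falls short by at most $1/2$ if $j\le u$, and by at most $u^2/(2j^2)$ if $j>u$. The shortfalls total at most $u$, so
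$$F(u)\le\varphi(u)\le F(u)+u.$$

While $u$ tasks are open, an arrival can complete one of them with probability $\varphi(u)/(2k)$, whatever the algorithm has done. Put $y_u=2+H_k-H_u$, with $H_0=0$. Then
$$\frac{\mathbb E[\mathcal T]}{2k}\ge\sum_{u=1}^k\frac1{uy_u}=\sum_{u=1}^k\frac{y_{u-1}-y_u}{y_u}\ge\ln\frac{y_0}{y_k}\ge\ln\frac{H_k}2.\tag{3}$$

By Lemma 4.1, $\mathrm{OPT}\le2k\,\mathbb E[\max_uS_u/F(u)]$, where $S_u$ is the sum of the $u$ largest of $k$ independent exponentials. Rényi's representation [12] states that the decreasing order statistics have the joint law of $(\sum_{j=i}^kE_j/j)_i$, with $E_j$ independent exponentials of mean $1$. Hence we may write
$$V_u:=\frac{S_u-F(u)}u=\sum_{j\le k}\frac{E_j-1}{\max\{u,j\}}.$$
This variable has variance at most $2/u$. Since $\mathbb E[(E_j-1)^4]=9$, its fourth moment is at most $36/u^2$. Moreover, $F(u)/u\ge H_k/H_u$, because $(H_u-1)(H_k-H_u)\ge0$. Therefore,
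$$\mathbb E\Bigl[\max_u\Bigl|\frac{S_u}{F(u)}-1\Bigr|\Bigr]\le\frac1{H_k}\Bigl(\sum_{u\ge1}\frac{36H_u^4}{u^2}\Bigr)^{1/4}=O(1/H_k).$$
So $\mathrm{OPT}\le2k(1+O(1/H_k))$, which together with (3) proves the theorem. □

Thus no rule for ordering or prioritizing the tasks can improve on the worst-case ratio of Algorithm 1 by more than an additive $1+\ln2+o(1)$.

## 5 THE TASKS REQUIRE *MULTIPLE* BINARY SKILLS

In this section, an agent may supply several skills at once. We first give a phased algorithm that applies to all skill domains (Subsection 5.1). We then verify its hypotheses for binary skills (Subsection 5.2) and show that its dependence on $m$ is necessary (Subsection 5.3).

### 5.1 A Phased Algorithm

Let $t_0=4\,\mathrm{OPT}$ and $\mu=t_0\mathcal P$. By Markov's inequality, $X(t_0)$ is sufficient with probability at least $3/4$.

An *allocation of cost $c$* is a family of measures $\nu_q$ on the types with $\sum_q\nu_q\le c\mu$. To *play* it, we assign each arrival to task $q$ with probability $d\nu_q/d(c\mu)$, for $ct_0$ time units. The tasks then receive independent Poisson samples with intensities $\nu_q$.

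Fix a completing assignment for each sufficient collection. Let $\nu^0_q$ be the expected counting measure of the agents that $q$ receives from $X(t_0)$, where nobody is assigned if $X(t_0)$ is insufficient. This *base allocation* has cost $1$.

For a set $W$, let $W(p)$ be a random subset that retains each element independently with probability $p$. Given a constant $c$, call a set of tasks *$h$-easy* if some allocation of cost $c$ completes each of its tasks from scratch with probability at least $1-e^{-2h}$. Subsets of $h$-easy sets are $h$-easy.

**Lemma 5.1.** *Suppose that $c\ge1$ and $h_0\ge8$ satisfy the following.*

*(a) Some allocation of cost $ch_0$ completes each task with probability at least $1-e^{-h_0}$.*

*(b) For every $h\ge h_0$, the set $[k](e^{-h})$ is $h$-easy with probability at least $1-1/h$.*

*Then Algorithm 2 has ratio $O(c(h_0+\log\log k))$.*

> **Algorithm 2** Phases
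>
> **repeat**
> &emsp;Play the allocation from (a), and set $h\leftarrow h_0$.
> &emsp;**while** $e^h<4k$ and the set of open tasks is $h$-easy **do**
> &emsp;&emsp;Play an allocation witnessing this, and set $h\leftarrow2h$.
> **until** all tasks are complete.

*Proof.* One pass takes time $O(c(h_0+\log\log k)t_0)$. Consider the play that precedes the test at level $h$. Given the history before this play, the tasks remain open independently, each with probability at most $e^{-h}$. The open set is thus stochastically dominated by $[k](e^{-h})$.

By (b), the probability that some easiness test fails is at most $\sum_{j\ge0}1/(2^jh_0)\le1/4$. The probability of reaching $e^h\ge4k$ with a task still open is at most $1/4$. Each pass therefore succeeds with probability at least $1/2$, regardless of earlier passes. □

### 5.2 Sparse Sets of Tasks Are Easy

A *requirement* $r$ of task $q$ is a skill for which $q$ has a positive goal $g_r$. Let $N_r$ be the set of types that supply this skill to $q$. Our first lemma shows that blocking a small set of types can starve only a few tasks. Its proof is a planting argument, in the spirit of those used for expectation thresholds [10].

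**Lemma 5.2.** *For every set $K$ of types and every $d\ge0$, at most $8e^d(\mu(K)+d)$ tasks have a requirement $r$ with $\mu(N_r\setminus K)\le d$.*

*Proof.* Suppose that there are $n$ such tasks, and choose one such set $N_q$ for each. For a collection $X$ of agents, let $I(X)$ be the set of these tasks $q$ for which $X$ has no agent in $N_q\setminus K$. Put $X=X(t_0)$ and $z=4(\mu(K)+d)$.

Fix $q$, and obtain $X'$ from $X$ by deleting the agents in $N_q\setminus K$. Then $X'$ has the law of $X$ conditioned on $q\in I(X)$. If $X$ is sufficient, each task of $I(X')$ receives a distinct agent of $X$ whose type lies in $K\cup N_q$. By Markov's inequality, there are at most $z$ such agents with probability at least $3/4$. Hence $\Pr[|I(X')|\le z]\ge1/2$, and
$$\Pr[q\in I(X),\ |I(X)|\le z]\ge e^{-d}/2.$$
Summing over $q$ gives $ne^{-d}/2\le z$. □

**Theorem 5.3. (Upper Bound)** *For $m$ binary skills and arbitrary goals, some online algorithm has ratio $O(\log m+\log\log k)$.*

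*Proof.* We apply Lemma 5.1 with an absolute constant $c$ and $h_0=C\ln(2m)$, where $C$ is a large absolute constant. We use the bound
$$\Pr[\mathrm{Poisson}(\lambda)<g]\le e^{g-\lambda/2}.\tag{4}$$
Every requirement $r$ of a task $q$ satisfies $\nu_q^0(N_r)\ge g_r/2$. So $8h_0\nu^0$ leaves a given task open with probability at most $me^{1-2h_0}\le e^{-h_0}$, which proves (a). For (b), fix $h\ge h_0$ and put $\ell=\lfloor h/4\rfloor$.

*Serving a sequence of tasks.* Given distinct tasks $q_1,\dots,q_a$, we process them in order while maintaining a *load* on each type, initially zero. At step $i$, let $K$ be the set of types with load at least $1$. Define the *yield* of $q_i$ by
$$d_i=\min_r\mu(N_r\setminus K),$$
where $r$ ranges over the requirements of $q_i$. If $d_i=0$, the task claims nothing. Otherwise, it claims the following fraction of each type $e$:
$$\max_{r:\,e\in N_r\setminus K}\ \frac{d_i}{\mu(N_r\setminus K)},$$
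where an empty maximum is zero. This fraction is added to the load of $e$.

Fractions are at most $1$, so loads never exceed $2$ and the claims form an allocation of cost $2$. Each requirement of $q_i$ receives mass at least $d_i$, and $q_i$ claims total mass at most $md_i$. In particular, $\mu(K)\le m\sum_{j<i}d_j$ at step $i$.

*Counting sets with low yield.* Call a sequence of length $a$ *weak* if $\sum_id_i<\ell a$. For a weak sequence, the integers $D_i=\lceil d_i\rceil$ sum to at most $(\ell+1)a$. There are at most $\binom{(\ell+2)a}{a}\le(e(\ell+2))^a$ such vectors.

Fix one of them. The first $i-1$ tasks determine $K$, and $\mu(K)\le m\ell a$. By Lemma 5.2, there are at most $24m\ell a\,e^{D_i}$ choices for $q_i$. Hence there are at most $(C_1me^{2\ell}a)^a$ weak sequences of length $a$, for an absolute constant $C_1$.

Call a set of $a\ge1$ tasks *poor* if at least $a!/(2\cdot8^a)$ of its orderings are weak. Since $a!\ge(a/e)^a$, there are at most $(C_2me^{2\ell})^a$ poor sets of size $a$, where $C_2=16eC_1$. For large $C$, the probability that $W=[k](e^{-h})$ contains a poor set is therefore at most
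$$\sum_{a\ge1}(C_2me^{-h/2})^a\le1/h.$$

*Sets with no poor subset are easy.* Suppose that $W$ contains no poor set. Give its tasks arbitrary weights $w_1\ge\dots\ge w_n\ge0$. Split the indices into the blocks $[2^j,2^{j+1})\cap[n]$. Shuffle each block uniformly, and process the blocks in order.

Consider a prefix of $a$ tasks consisting of whole blocks. The number of ways to split $a$ tasks into blocks of these sizes is at most $2^{a+a+a/2+\cdots}\le8^a$, as is seen by choosing the blocks from last to first. The order of the prefix is thus uniform over at least $a!/8^a$ orderings. It is weak with probability at most $1/2$, so its expected total yield is at least $\ell a/2$.

Let $w_i'$ be the smallest weight in the block of $i$. Then $w_i'\ge w_{2i-1}$, where weights beyond $n$ are zero, and so $\sum_iw_i'\ge\frac12\sum_iw_i$. Summation by parts over the blocks shows that the expected weighted yield is at least
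$$\frac\ell2\sum_iw_i'\ge\frac\ell4\sum_iw_i.$$

The weights were arbitrary. By the minimax theorem, some distribution over orderings of $W$ gives every task an expected yield of at least $\ell/4\ge h/32$. Averaging the claims gives an allocation $\nu$ of cost $2$ with $\nu_q(N_r)\ge h/32$ for every requirement $r$ of every $q\in W$.

The allocation $4\nu^0+192\nu$ has cost $388$ and gives each such requirement mass at least $2g_r+6h$. By (4), each task of $W$ fails with probability at most $me^{-3h}\le e^{-2h}$. This proves (b) with $c=388$. □

### 5.3 The Cost of Diverse Skills

**Theorem 5.4. (Lower Bound)** *For all $m$ and $k$, there is an instance with binary skills on which every online algorithm has ratio $\Omega(\log\min\{m,k\}+\log\log k)$.*

*Proof.* By Theorem 4.3 and padding, it suffices to prove a ratio of $\Omega(\ell)$ for $k=16^\ell$, $m=64^\ell$ and $\ell\ge5$. Identify the skills with the points of $\mathbb F_2^{6\ell}$, and let every task require every skill once. Independently for each task, an agent supplies a uniformly random affine hyperplane, of which there are $2m-2$.

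Two complementary hyperplanes complete a task. Among $k$ agents, the events that a pair is complementary for a given task are pairwise independent. By Chebyshev's inequality, none occurs with probability at most $2m/\binom k2\le8\cdot4^{-\ell}$.

Given $5k$ agents, assign pairs to the tasks one task at a time. Each task finds three disjoint groups of $k$ unused agents, whose hyperplanes for that task are independent of all earlier choices. The total failure probability is at most $k(8\cdot4^{-\ell})^3\le1/2$. Hence $\mathrm{OPT}\le10k$.

Now consider an online algorithm. An open task with fewer than $\ell$ members lacks a nonempty affine subspace of codimension less than $\ell$. At most $2^\ell$ hyperplanes contain this subspace. So an arrival can complete some such task with probability at most $k2^\ell/m=2^{-\ell}$.

Among the first $k\ell/2$ arrivals, this happens at most $k/4$ times in expectation. With probability at least $1/2$, it happens at most $k/2$ times. In that case the algorithm cannot have finished, since at least $k/2$ tasks would each need more than $\ell$ members. Thus $\mathbb E[\mathcal T]\ge k\ell/4$. □

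By Theorems 5.3 and 5.4, the optimal ratio for binary skills is $\Theta(\log m+\log\log k)$ whenever $m\le k^{O(1)}$. In this range, the number of skills matters exponentially more than the number of tasks.

## 6 DISCUSSION: INFINITE SKILL DOMAINS

In this section, we show that real skill values do not worsen the dependence on $k$. The difficulty is that a task can now be served either by a few strong agents or by many weak ones, and only the former makes it likely to be unlucky. We handle this by gradually capping the contribution of any one agent.

Let $m=1$, scale every goal to $1$, and let $v_q(e)$ be the value of agent $e$ for task $q$. A finite collection $X$ of agents *$(\ell,\gamma)$-serves* a set $W$ of tasks if there are numbers $x_{q,e}\ge0$ with
$$\sum_{q\in W}x_{q,e}\le1\quad\forall e\in X,\qquad\sum_{e\in X}x_{q,e}\min\{v_q(e),1/\ell\}\ge\gamma\quad\forall q\in W.$$
This property is preserved by adding agents or removing tasks. Whenever we need a witness $x$, we take the lexicographically first one.

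**Lemma 6.1.** *Let $\ell\ge1$ and $1/\eta\ge3$ be integers, let $\gamma\le1$, and put $p=\eta^{8\ell/\eta}$. For every $W$ and $t$, with $W(p)$ independent of the arrivals,*
$$\Pr[X(e^\eta t)\ (2\ell,\gamma-2\eta)\text{-serves }W(p)]\ \ge\ \Pr[X(t)\ (\ell,\gamma)\text{-serves }W].$$

*Proof.* Start with $X_0=X(e^\eta t)$, and let each agent leave at rate $1$. Let $X_s$ be the agents remaining at time $s\in[0,\eta]$, so that $X_\eta$ has the law of $X(t)$. Let $x^s$ be the witness that $X_s$ $(\ell,\gamma)$-serves $W$, or zero if there is none. When agent $e$ leaves at time $s$, *reserve* her for at most one task, choosing $q$ with probability $x^{s-}_{q,e}$.

Call $e$ *strong* for $q$ if $v_q(e)>1/(2\ell)$. Strong agents are reserved for $q$ at rate
$$n_q(s)=\sum_{e\text{ strong for }q}x^s_{q,e}.$$
Given $X_0$, this is a finite Markov chain, which we can generate from independent unit-rate Poisson processes $\Pi_q$. Whenever $\Pi_q(\int_0^sn_q)$ jumps, a strong agent for $q$ is chosen with probability proportional to $x^{s-}_{q,e}$, leaves, and is reserved for $q$. One further process drives all other departures. The processes $\Pi_q$ are independent of $X_0$.

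Put $\lambda=2\ell\eta^2$, $n=2\ell/\eta$ and $W'=\{q\in W:\Pi_q(\lambda)\ge n\}$. The set $W'$ is independent of $X_0$. It contains each task of $W$ independently, with probability at least
$$e^{-\lambda}(\lambda/n)^n\ge\eta^{4n}=p.$$
It thus suffices to show that $X_0$ $(2\ell,\gamma-2\eta)$-serves $W'$ whenever $X_\eta$ $(\ell,\gamma)$-serves $W$.

In that event every $x^s$ is a witness, and so is the average $\bar x=\eta^{-1}\int_0^\eta x^s\,ds$. Mix $\bar x$, with weight $1-\eta$, and the assignment of the reserved agents, with weight $\eta$. Consider a task $q\in W'$.

- If $\int_0^\eta n_q\ge\lambda$, then at least $n$ strong agents are reserved for $q$. Under the cap $1/(2\ell)$, they contribute at least $\eta n/(2\ell)=1$.
- Otherwise, $\bar x$ gives $q$ a total of at most $\lambda/\eta=2\ell\eta$ strong agents. Lowering the cap from $1/\ell$ to $1/(2\ell)$ then costs at most $\eta$. So $q$ receives at least $(1-\eta)(\gamma-\eta)\ge\gamma-2\eta$. □

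**Theorem 6.2.** *For $m$ nonnegative real skills and arbitrary goals, some online algorithm has ratio $O(m\log\log k)$. For every fixed $m$, the optimal worst-case ratio is therefore $\Theta(\log\log k)$.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, we treat the skills one after another. Dropping the other skills cannot increase $\mathrm{OPT}$, so it suffices to verify Lemma 5.1 for $m=1$ with absolute constants $c$ and $h_0$.

By Markov's inequality and the Laplace functional of a Poisson process, a sample of intensity $\nu_q$ has total value below $1$ with probability at most
$$\exp\Bigl(\ell-\int(1-e^{-\ell v_q})\,d\nu_q\Bigr)\le\exp\Bigl(\ell-\frac\ell2\int\min\{v_q,1/\ell\}\,d\nu_q\Bigr).\tag{5}$$
Since $\int\min\{v_q,1\}\,d\nu_q^0\ge3/4$, applying (5) with $\ell=1$ to $8h_0\nu^0$ proves (a).

For (b), note that $X(t_0)$ $(1,1)$-serves $[k]$ with probability at least $3/4$. Given $\ell=2^J$, apply Lemma 6.1 at the levels $2^j$, for $j=0,\dots,J-1$, with $\eta_j=1/(8(J-j)^2)$. At each step we condition on the current set of tasks. We have
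$$\sum_j\eta_j<\frac14,\qquad\sum_j\frac{8\cdot2^j}{\eta_j}\ln\frac1{\eta_j}\le C_3\ell$$
for an absolute constant $C_3$. Hence $X(2t_0)$ $(\ell,1/2)$-serves $[k](e^{-C_3\ell})$ with probability at least $3/4$.

Call $W$ *rich* if $X(2t_0)$ $(\ell,1/2)$-serves it with probability at least $1/2$. Subsets of rich sets are rich. By Markov's inequality, $[k](e^{-C_3\ell})$ is rich with probability at least $1/2$.

Let $h\ge h_0:=\max\{8,2C_3\}$, and choose the power of two $\ell$ with $h/4<C_3\ell\le h/2$. Let $\beta$ be the probability that $[k](e^{-h})$ is not rich. The union of $\lceil h\rceil$ independent copies of this set has density at most $e^{-h/2}\le e^{-C_3\ell}$. Therefore $(1-\beta)^{\lceil h\rceil}\ge1/2$, which gives $\beta\le1/h$.

Finally, let $W$ be rich. Average the witness over $X(2t_0)$, taking zero when none exists. This gives an allocation $\nu$ of cost $2$ with $\int\min\{v_q,1/\ell\}\,d\nu_q\ge1/4$ for all $q\in W$. By (5), the allocation $(8+64C_3)\nu$ leaves each task of $W$ open with probability at most $e^{-8C_3\ell}\le e^{-2h}$. So $W$ is $h$-easy, which proves (b). □

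## 7 CONCLUSIONS AND FUTURE WORK

We studied the sample complexity of OCSF under minimum requirements and a known i.i.d. distribution. Relative to a clairvoyant organizer, the worst-case cost of handling $k$ tasks online grows as $\log\log k$ for any fixed number of skills, whether binary or real. We determined this cost up to an additive constant for one binary skill, and up to a constant factor for polynomially many binary skills.

Three questions remain open. The first is whether the additive bound $O(\log m+\log\log k)$ extends to real skills. The second is whether the same ratios can be attained efficiently, or when the distribution must be learned. The third is whether a fixed order of the tasks, chosen with knowledge of the distribution, can give Greedy a ratio of $O(\log\log k)$, since Theorem 3.1 only rules out a random order.
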